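\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\begin{center}
\textbf{\LARGE Sample Sizes for Testing Conditional Monotonicity in a
Continuous Treatment against Sparse Index Alternatives}

\vspace*{5mm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}

Hsu, Huber, Lee and Liu test whether a mean potential outcome is monotone in a
continuous treatment, and extend their test to monotonicity conditional on a scalar
covariate. We study how far the conditional test can be extended to $d$ covariates.
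The outcome is bounded, overlap holds, a propensity score estimate with a known
vanishing error bound is available, and the covariate distribution is unknown within
a sufficiently large moment class. Under the alternative, standard normal covariates
act through an $s$-sparse index and a fixed link that satisfies nondegeneracy
conditions. For all $1\le s\le d$, the necessary and sufficient sample size has order
$s\log(1+d^{2m/(2m+1)}/s)$. Here $m\ge1$ is the lowest degree of a polynomial in the
index whose square, used as an instrument, reveals the violation. One test attains
this order without knowing $s$, $m$ or the link. For a binary outcome, a uniformly
randomized dose, nonzero coefficients of equal magnitude, and $s=\lfloor d^a\rfloor$
with $a$ in an interval just below $2m/(2m+1)$, we also find the exact constant.
Finally, some violations that require almost $d$ observations can be detected once
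$n\gg\sqrt d$ if the covariate distribution is known.

\newpage

\section{Introduction}

With a continuous treatment, a natural question is whether a larger dose ever lowers
the expected outcome. \citet{HHLL} (HHLL, hereafter) address it for the average
dose-response function of \citet{HiranoImbens2004}. They express monotonicity through
countably many moment inequalities and estimate the moments by double machine
learning, which allows for many control variables. An increasing average can conceal
a subgroup that is harmed by larger doses, so their Section 6 also tests monotonicity
conditional on covariates. That section takes the covariate to be scalar. It leaves
open what can be achieved when the conditioning vector is itself high-dimensional.

In this paper, we answer this question for index alternatives. Under the null, the
outcome regression is unrestricted apart from monotonicity in the dose, and the
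covariate distribution is restricted only by moment bounds with a sufficiently large
constant. Outcomes are bounded, overlap holds, and the generalized propensity score is
estimated with a known vanishing error bound. Under the alternative,
$X\sim N(0,I_d)$ and the conditional dose-response function is $g(t,w'x)$, where $w$
is an unknown unit vector with at most $s$ nonzero entries. Let $m$ be the lowest
degree of a polynomial $Q$ for which $E[g(t,w'X)Q(w'X)^2]$ fails to be nondecreasing
in $t$. The case $m=0$ is a violation of the unconditional null of HHLL. For $m\ge1$,
under smoothness in the dose and two nondegeneracy conditions on $g$, we show that
the sample size needed has order
\begin{align}\label{eq:N}
N_m=s\log\Big(1+\frac{d^{2m/(2m+1)}}{s}\Big),\qquad 1\le s\le d .
\end{align}
If $n/N_m\to0$, no test has worst-case power asymptotically above its level, even in a
randomized experiment. If $n/N_m\to\infty$, a single test that uses neither $g$ nor
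$s$ has power tending to one.

There are two regimes. When $s$ is polynomially smaller than $d^{2m/(2m+1)}$, the
order is $s\log d$, which is familiar from the lasso. When $s\ge d^{2m/(2m+1)}$, the
order no longer depends on $s$, and the null can be rejected with far fewer
observations than there are relevant covariates. Our test does not estimate the
outcome regression, whereas the theory of HHLL requires a consistent estimate of it.

We add two refinements. First, let the outcome be binary, the dose uniformly
randomized, and the nonzero coefficients equal in magnitude. For
$s=\lfloor d^a\rfloor$ with $a$ in an interval just below $2m/(2m+1)$, the best
attainable power jumps from trivial to one at
\begin{align}\label{eq:sharp}
n\sim J^{-1}s\log\big(d/s^{1+1/(2m)}\big),
\end{align}
where $J$ is an explicit functional of $g$. Second, not knowing the covariate
distribution can be very costly. For every $m$, we give a violation that requires
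order $d^{2m/(2m+1)}$ observations when $s=d$, but is detectable once $n\gg\sqrt d$
if $X$ is known to be standard normal.

Our work is related to instrument-based tests of conditional inequalities
\citep{AndrewsShi2013,Hsu2017,HsuLiuShi2019}, to rate-optimal tests of regression
monotonicity \citep{Chetverikov2019}, and to the high-dimensional test for qualitative
treatment effects of \citet{ShiLuSong2020}. We are not aware of earlier matching
bounds for conditional monotonicity in growing dimension. The closest rate results
concern testing a zero coefficient vector in sparse linear regression. There the order
is $s\log(1+\sqrt d/s)$ and exact constants are known in sparse regimes; see
\citet{ITV2010}, \citet{ACP2011} and \citet{CCCTW2019}. Our problem is harder because
the covariates may also affect the outcome under the null. \citet{KongValiant2018} and
\citet{KVB2020} use U-statistics to estimate explained variance and optimal policy
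values in linear models from fewer than $d$ observations, and our test builds on this
idea. \citet{BBC2026} compare detecting that a better policy exists with finding one.

The lower bound hides a moment-matched distribution in an unknown direction, as in
\citet{DKS2017} and \citet{DPLB2024}. Those papers use moment matching for
computational lower bounds against a null without a hidden direction.
\citet{SGSW2026} study problems with hidden structure under both hypotheses, for tests
based on low-degree polynomials. Our bounds hold for all tests.

The paper proceeds as follows. Section~\ref{hyp} states the hypotheses and defines the
order of a violation. Section~\ref{lower} gives the lower bound. Section~\ref{test}
constructs the test and derives the exact constant. Section~\ref{ex} works out a probit
example, and Section~\ref{concl} concludes. Proofs are in the Appendix.

\section{Conditional Monotonicity and the Order of a Violation}\label{hyp}

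We observe $n$ independent copies of $(Y,T,X)\in[0,1]\times[0,1]\times\mathbb R^d$.
Let $\gamma(t,x)=E[Y|T=t,X=x]$, and let $p(t,x)$ be the conditional density of $T$
given $X=x$. Under unconfoundedness, $\gamma(t,x)$ is the conditional mean potential
outcome. The conditional null of HHLL is
\begin{align*}
H_0:\ \gamma(t_1,x)\ge\gamma(t_2,x)\ \text{ for all }t_1\ge t_2\text{ and all }x,
\end{align*}
for some version of $\gamma$. We write $|\cdot|$ for the Euclidean norm,
$\|\cdot\|_r$ for the $L_r$-norm, and $Z$ for a standard normal variable. The
estimate $\hat p$ below comes from the design or from independent data, and is treated
as nonrandom.

\begin{assumption}[Model]\label{A:model}
For known constants $K\ge9$ and $\underline p\in(0,1]$, and a known sequence
$\delta_n\to0$:
\begin{enumerate}[(i)]
\item $E(u'X)^2\le K|u|^2$ for all $u$, and $Ef(X)^4\le K^j\{Ef(X)^2\}^2$ for every
polynomial $f$ of degree $j\ge1$;
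\item $p\ge\underline p$, $\hat p\ge\underline p$, and
$\|\hat p(T,X)-p(T,X)\|_2\le\delta_n$.
\end{enumerate}
\end{assumption}

The standard normal law satisfies (i) with $K=9$, by hypercontractivity. For larger
$K$, so do log-concave laws with bounded second moment matrix
\citep{CarberyWright2001}. Applying (i) repeatedly to powers of $u'X$ gives
\begin{align}\label{eq:mom}
\|u'X\|_r\le C_{r,K}|u|\qquad\text{for every }r<\infty .
\end{align}
Let $\mathcal P$ be the set of laws that satisfy Assumption~\ref{A:model}, and let
$\mathcal P_0$ be the subset that satisfies $H_0$. A test has level $\alpha\in(0,1)$
if it rejects with probability at most $\alpha$ throughout $\mathcal P_0$. The
\emph{randomized design} is the case $\hat p\equiv1$ and $\delta_n=0$, in which $T$ is
uniform and independent of $X$.

Following HHLL, let $\mathcal L$ collect the triples $\ell=(t_1,t_2,q^{-1})$ with
integer $q\ge2$, $t_1>t_2$, and $qt_1,qt_2\in\{0,\dots,q-1\}$. Put
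$\psi_\ell=1_{[t_2,t_2+q^{-1})}-1_{[t_1,t_1+q^{-1})}$ and
\begin{align*}
\nu(\ell,f)=E\Big[\frac{Y\psi_\ell(T)}{p(T,X)}f(X)\Big]
=\int_0^1\psi_\ell(t)E[\gamma(t,X)f(X)]\,dt .
\end{align*}
Under $H_0$, $\nu(\ell,f)\le0$ for every integrable $f\ge0$. HHLL take $f$ to be the
indicator of an interval. We take it to be the square of a polynomial.

\begin{assumption}[Link]\label{A:link}
The function $g:[0,1]\times\mathbb R\to[0,1]$ is measurable and continuously
differentiable in $t$, with bounded derivative $\dot g$. Moreover,
$g_0(t)=Eg(t,Z)\in(0,1)$ for all $t$.
\end{assumption}

The link is fixed, while $d$ and $s$ may depend on $n$. The alternative
$\mathcal P_1(g,s)$ consists of the laws in $\mathcal P$ with $X\sim N(0,I_d)$ and
$\gamma(t,x)=g(t,w'x)$, for a unit vector $w$ with at most $s$ nonzero entries. We
write $P_w$ for the law of this form with binary $Y$ in the randomized design. Let
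$\mathcal S_s$ be the set of vectors with exactly $s$ nonzero entries, each equal to
$\pm s^{-1/2}$. Define
\begin{align*}
g_1(t)=E[g(t,Z)Z],\qquad J=\int_0^1\frac{g_1(t)^2}{g_0(t)\{1-g_0(t)\}}\,dt,\qquad
H_j(t)=\big(E[\dot g(t,Z)Z^{i+l}]\big)_{i,l=0}^j .
\end{align*}
The quadratic form of $H_j(t)$ is $Q\mapsto E[\dot g(t,Z)Q(Z)^2]$ on polynomials of
degree at most $j$. Part (a) of the next lemma is a version of the nonnegativity
criterion of \citet{Lasserre2011}.

\begin{lemma}\label{L:order}
Suppose Assumption~\ref{A:link} holds.
\begin{enumerate}[(a)]
\item The function $g(\cdot,z)$ is nondecreasing for almost every $z$ if and only if
$H_j(t)$ is positive semidefinite for all $j$ and $t$.
\item If $H_m(t)$ is not positive semidefinite for some $t$, there are
$\ell\in\mathcal L$ and a polynomial $Q_0$ of degree at most $m$ with
$\int_0^1\psi_\ell(t)E[g(t,Z)Q_0(Z)^2]\,dt=3$.
\end{enumerate}
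\end{lemma}

The \emph{order} of a nonmonotone link is the least $m$ such that $H_m(t)$ fails to be
positive semidefinite for some $t$. It is finite by Lemma~\ref{L:order}. The matrix of
order zero is the scalar $\dot g_0(t)$, so $m=0$ exactly when the average
dose-response function is not nondecreasing. A link of order $m\ge1$ is
\emph{regular} if $H_{m-1}(t)$, which is positive semidefinite by definition, is
nonsingular for all $t$. Regularity and $J>0$ are the two nondegeneracy conditions
mentioned in the Introduction. The lower bound uses the first, and the test uses the
second.

\section{Lower Bound}\label{lower}

We first construct a null law that agrees with $P_w$ in its moments of order below
$2m$ along $w$. The construction changes the distribution of the index as well as the
regression.

\begin{lemma}\label{L:match}
Suppose Assumption~\ref{A:link} holds, $m\ge1$, and $H_{m-1}(t)$ is positive definite
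for all $t$. There are measurable functions $\varrho(z)$ and $F(t,z)$ such that
$\varrho$ is bounded and bounded away from zero, $0\le F\le\varrho$, $F$ is increasing
in $t$, and
\begin{align*}
E[\varrho(Z)Z^j]=EZ^j,\qquad E[F(t,Z)Z^j]=E[g(t,Z)Z^j]
\qquad\text{for all $t$ and }0\le j<2m .
\end{align*}
\end{lemma}

Let $\tilde P_w$ be the following law. The vector $X$ has density $\varrho(w'x)$
relative to $N(0,I_d)$, the dose $T$ is uniform and independent of $X$, and $Y$ is
binary with conditional mean $F(T,w'X)/\varrho(w'X)$. Comparing moments with those of
the normal law shows that, in the randomized design, $\tilde P_w\in\mathcal P_0$
whenever
\begin{align*}
K\ge K_g:=9\sup\varrho/(\inf\varrho)^2 .
\end{align*}

\begin{thm}\label{T:lower}
Suppose the conditions of Lemma~\ref{L:match} hold, as they do for a regular link of
order $m$. Consider the randomized design with $K\ge K_g$. There is a constant $C$,
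depending only on $g$ and $m$, such that for all $n$, all $1\le s\le d$, and every
test of level $\alpha$,
\begin{align*}
\min_{w\in\mathcal S_s}P_w(\text{reject})\le\alpha+C\sqrt{n/N_m}.
\end{align*}
\end{thm}

The usual proof of such a bound compares a mixture of alternatives with a single
product law. Here the data may already show that $Y$ depends on $X$, so we must
compare two mixtures. We join them by a path and bound the Fisher information along
the path by how much the sample reveals about $w$.

\subsection{Known covariate distribution}

Under $\tilde P_w$, the moments of $X$ of order below $2m$ are standard normal.
Knowing these moments therefore does not improve on Theorem~\ref{T:lower}. Knowing the
whole distribution can change the exponent.

\begin{thm}\label{T:known}
Consider the randomized design. For every $m\ge1$, there is a nonmonotone link that
satisfies the conditions of Lemma~\ref{L:match} and has the following property. If
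$n/\sqrt d\to\infty$, there are tests whose rejection probability tends to zero
uniformly over the laws in $\mathcal P_0$ with $X\sim N(0,I_d)$, and to one uniformly
over the laws $P_w$.
\end{thm}

\section{Polynomial Instrument Test}\label{test}

The test uses the instrument $Q(v'x)^2$, where $v$ is a population moment that points
approximately along $w$ under the alternative. We may be unable to estimate $v$
consistently. The instrument is a polynomial in $v$, however, so it has an unbiased
estimator.

Specifically, let $\xi_1,\xi_2,\dots$ be a finite sample of independent copies of a
vector with mean $v$. The \emph{U-statistic} of a polynomial in $v$ replaces each
monomial $v_{j_1}\cdots v_{j_l}$ by the average of $\xi_{i_1j_1}\cdots\xi_{i_lj_l}$
over distinct observation indices $i_1,\dots,i_l$.

A \emph{configuration} $(m,Q,\ell,I)$ consists of an integer $m\ge1$, a polynomial $Q$
of degree at most $m$ with rational coefficients, a triple $\ell\in\mathcal L$, and an
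interval $I\subset[0,1]$ with rational endpoints. Given a configuration and
$\epsilon\in(0,1]$, put
\begin{align*}
\xi=\frac{Y1(T\in I)}{\hat p(T,X)}X,\quad v=E\xi,\quad
W=\frac{Y\psi_\ell(T)}{\hat p(T,X)},\quad
D=\min\big\{d,\lfloor(\epsilon n)^{1+1/(2m)}\rfloor\big\}.
\end{align*}
Split the sample into three folds of size $\lfloor n/3\rfloor$.
\begin{itemize}
\item[Step 1.] (Screening) Average $\xi$ over the first fold. Let $S$ index the $D$
entries of this average that are largest in absolute value. Write $v_S$ for $v$ with
its entries outside $S$ set to zero.
\item[Step 2.] (Instrument) On the second fold, let $\hat f(x)$ be the U-statistic of
$f_S(x)=Q(v_S'x)^2$.
\item[Step 3.] (Moment) Let $\hat\nu$ be the average of $W\hat f(X)$ over the third
fold.
\end{itemize}

\begin{lemma}\label{L:mse}
There is a constant $C$, depending only on $m,Q,K,\underline p$, such that for all
$n\ge C/\epsilon$, all $d$, and all laws in $\mathcal P$,
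\begin{align*}
E\{\hat\nu-\nu(\ell,f_S)\}^2\le C(\epsilon+n^{-1/4}+\delta_n^2).
\end{align*}
\end{lemma}

List the configurations in a sequence $e=1,2,\dots$ in which each appears infinitely
often. By Lemma~\ref{L:mse}, we can choose $\epsilon_e$ and $n_e\ge e$ such that the
$e$-th statistic $\hat\nu_e$ has mean squared error at most $\alpha2^{-e}$ on
$\mathcal P$ for all $n\ge n_e$. The decision rule is
\begin{align}\label{eq:rule}
\text{Reject $H_0$ if $\hat\nu_e>1$ for some $e$ with $n_e\le n$.}
\end{align}

\begin{thm}\label{T:upper}
The test (\ref{eq:rule}) has the following properties.
\begin{enumerate}[(a)]
\item It has level $\alpha$ for all $n$ and $d$.
\item Let $g$ satisfy Assumption~\ref{A:link}, with order $m\ge1$ and $J>0$. If
$n/N_m\to\infty$, its power tends to one uniformly over $\mathcal P_1(g,s)$.
\end{enumerate}
\end{thm}

Theorems~\ref{T:lower} and \ref{T:upper} together give (\ref{eq:N}). The dose may be
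confounded in Theorem~\ref{T:upper}, and $\delta_n$ may tend to zero arbitrarily
slowly. The calibration is conservative, and we make no claim about power in small
samples.

\subsection{The exact constant}

To obtain the constant, we replace screening by a high power of each coordinate of
$v$, which keeps the instrument polynomial in $v$. Consider the randomized design with
\begin{align}\label{eq:regime}
s=\lfloor d^a\rfloor,\qquad n=\lfloor bs\log d/J\rfloor,\qquad
b^*=1-a-\frac a{2m},
\end{align}
where $a,b>0$ are fixed and $d\to\infty$. Take $\ell$ and $Q_0$ from
Lemma~\ref{L:order}(b), and let $L$ be the largest odd integer not exceeding
$b\log d$. Redefine
\begin{align*}
\xi=\frac{g_1(T)\{Y-g_0(T)\}}{Jg_0(T)\{1-g_0(T)\}}X,\qquad v=E\xi,\qquad
u_j(v)=s^{-1/2}(\sqrt s\,v_j)^L,\qquad W=Y\psi_\ell(T).
\end{align*}
Under $P_w$ with $w\in\mathcal S_s$, we have $u(v)=v=w$.

Reserve $n_2=\lfloor n/\log d\rfloor$ observations. From the remaining observations,
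compute the average $\bar\xi$ and the U-statistic $\hat f(x)$ of $Q_0(u(v)'x)^2$. Let
$\hat\nu$ and $\hat\sigma^2$ be the averages of $W\hat f(X)$ and $\hat f(X)^2$ over
the reserved observations. With $\tau=C_0\sqrt{\log d/n}$ for a large constant $C_0$
that depends only on $g$, the rule is
\begin{align}\label{eq:rule2}
\text{Reject $H_0$ if $\hat\nu>1$, $\ \max_j|\bar\xi_j|\le\tau$, and
$\hat\sigma^2\le n_2/\log d$.}
\end{align}

\begin{thm}\label{T:sharp}
Let $g$ satisfy Assumption~\ref{A:link} and be regular of order $m\ge1$, with $J>0$.
Consider the randomized design with $K\ge K_g$. There is $a_0<2m/(2m+1)$, depending
only on $g$ and $K$, such that the following statements hold under (\ref{eq:regime})
whenever $a_0<a<2m/(2m+1)$.
\begin{enumerate}[(a)]
\item If $b<b^*$, every sequence of tests of level $\alpha$ satisfies
$\limsup\min_{w\in\mathcal S_s}P_w(\text{reject})\le\alpha$.
\item If $b>b^*$, there are tests whose size on $\mathcal P_0$ tends to zero and for
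which $\min_{w\in\mathcal S_s}P_w(\text{reject})\to1$. One may use (\ref{eq:rule2}),
after discarding observations if necessary so that $b\le2b^*$.
\end{enumerate}
\end{thm}

This is the threshold (\ref{eq:sharp}). Unlike (\ref{eq:rule}), the test
(\ref{eq:rule2}) is tuned to $g$ and $s$. Its size is nevertheless controlled without
any index structure, sparsity or normality under the null.

\section{Example}\label{ex}

In the second simulation design of HHLL, a normal index enters the outcome with
coefficient $1+T$. A binary outcome with the same interaction has the link
\begin{align}\label{eq:probit}
g(t,z)=\Phi\big(\beta(1+t)(c+z)\big),\qquad\beta,c>0,
\end{align}
where $\Phi$ is the standard normal distribution function. Larger doses harm the
individuals with $w'X<-c$, who form a share $\Phi(-c)$ of the population. Let $z_j$ be
the largest zero of the Hermite polynomial of degree $j$ for the standard normal law.

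\begin{lemma}\label{L:probit}
The link (\ref{eq:probit}) satisfies Assumption~\ref{A:link} and has $J>0$. It is
regular of order $m$ if and only if $z_m<\chi<z_{m+1}$, where
$\chi=c/\sqrt{1+4\beta^2}$.
\end{lemma}

\begin{table}[htp]
\begin{center}
\caption{Sample sizes for the probit link}\label{tab}
\medskip
\begin{tabular}{cccc}
\hline\hline
range of $\chi$ & order $m$ & $N_m$ & order of $N_m$ when $s=d$\\
\hline
$(0,\ 1)$ & 1 & $s\log(1+d^{2/3}/s)$ & $d^{2/3}$\\
$(1,\ 1.732\ldots)$ & 2 & $s\log(1+d^{4/5}/s)$ & $d^{4/5}$\\
$(1.732\ldots,\ 2.334\ldots)$ & 3 & $s\log(1+d^{6/7}/s)$ & $d^{6/7}$\\
$(2.334\ldots,\ 2.856\ldots)$ & 4 & $s\log(1+d^{8/9}/s)$ & $d^{8/9}$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

Every order $m\ge1$ thus occurs in this family, and Table~\ref{tab} lists the first
four. The average dose-response function is strictly increasing throughout, so the
unconditional null holds. As the harmed group shrinks, the exponent rises in steps
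located at the largest zeros of the Hermite polynomials.

\section{Conclusion}\label{concl}

We have found the sample size needed to test conditional monotonicity against
nondegenerate normal index alternatives, at every sparsity level, when the covariate
distribution is unknown within a large moment class. Its order depends on the link
only through the lowest degree of a squared polynomial instrument that reveals the
violation. We have found the exact constant only in the setting of
Theorem~\ref{T:sharp}. The constant for sparser indices, and the order for links that
are not regular or have $J=0$, are not determined here.

\newpage
\begin{center}{\Large APPENDIX}\end{center}
\appendix

Throughout, $k=2m$. The letters $c$ and $C$ denote positive constants that may change
from line to line. They may depend on $g,m,Q,K,\underline p$, but not on $n,d,s$ or
$\epsilon$.

\section{Proof of Lemma \ref{L:order}}

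(a) Necessity is clear. Conversely, fix $t$. Polynomials are dense in $L_2$ of the
normal law, and $\dot g$ is bounded. Letting $Q$ approach the indicator of
$\{z:\dot g(t,z)<0\}$ in $E[\dot g(t,Z)Q(Z)^2]\ge0$ shows that $\dot g(t,Z)\ge0$
almost surely. Apply this to rational $t$ and use continuity in $t$.

(b) For some $Q$ of degree at most $m$, the function $t\mapsto E[g(t,Z)Q(Z)^2]$ has a
continuous derivative that is negative somewhere. It therefore decreases strictly on
an interval. Choose $\ell$ with both cells in that interval, and rescale $Q$.
\hfill$\square$

\section{Appendix for Section \ref{lower}}\label{app:lower}

\noindent{\bf Proof of Lemma \ref{L:match}:}\\
Let $\mathcal K\subset\mathbb R^k$ be the convex cone of vectors
$(E[h(Z)Z^j])_{0\le j<k}$, where $h$ is measurable and bounded with $\inf h>0$. Put
$y(t)=(E[\dot g(t,Z)Z^j])_{0\le j<k}$.

Suppose $y(t)$ is not an interior point of $\mathcal K$. Separation gives a nonzero
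polynomial $P$ of degree less than $k$ such that $E[\dot g(t,Z)P(Z)]\le0$ and
$E[h(Z)P(Z)]\ge0$ for all such $h$. The second property forces $P\ge0$ on $\mathbb R$.
Hence $P$ has even degree, at most $2m-2$, and is a sum of squares of polynomials of
degree at most $m-1$. The first property then contradicts the positive definiteness of
$H_{m-1}(t)$.

Each $y(t)$ is therefore interior to a simplex with vertices in $\mathcal K$. Since
$y$ is continuous, finitely many such simplices cover $y([0,1])$. Barycentric
coordinates yield a measurable function $h(t,z)$, bounded above and below by positive
constants, with $(E[h(t,Z)Z^j])_{j<k}=y(t)$ for all $t$. The functions
\begin{align*}
F(t,z)=g(0,z)+\int_0^th(r,z)\,dr,\qquad\varrho(z)=F(1,z)+1-g(1,z)
\end{align*}
have all the stated properties. \hfill$\square$

\bigskip

The next lemma holds for any exchangeable mixture. Its last step is the pigeonhole
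argument familiar from pinning lemmas \citep{Montanari2008}.

\begin{lemma}\label{L:fisher}
Let $O_1,O_2,\dots$ be independent and identically distributed given a random element
$w$. Let $\eta_i=\eta(O_i,w)$ be square integrable with $E[\eta_i|w]=0$. Put
\begin{align*}
I_l=E\Big\{E\Big[\sum_{i\le l}\eta_i\Big|O_1,\dots,O_l\Big]\Big\}^2,\qquad
A_l=E\{E[\eta_1|O_1,\dots,O_l]\}^2 .
\end{align*}
Then $I_n\le2N^2A_N/(N-n)$ for all $N>n$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{L:fisher}:}\\
Both $I_l$ and $A_l$ are nondecreasing, by Jensen's inequality. Fix $l\ge2$ and let
$U_i=E[\eta_i|O_1,\dots,O_l]$. Define $u_1$ like $U_1$ with $O_2$ omitted, and $u_2$
like $U_2$ with $O_1$ omitted. Then $E[u_1U_2]=E[u_1\eta_2]=0$, and likewise
$E[U_1u_2]=0$. Given $(w,O_3,\dots,O_l)$, the variables $u_1$ and $u_2$ are
independent and identically distributed, so $E[u_1u_2]\ge0$. Hence
\begin{align*}
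E[U_1U_2]=E[(U_1-u_1)(U_2-u_2)]-E[u_1u_2]\le E(U_1-u_1)^2=A_l-A_{l-1}.
\end{align*}
By exchangeability, $I_l\le lA_l+l^2(A_l-A_{l-1})$. Some $l\in\{n+1,\dots,N\}$
satisfies $A_l-A_{l-1}\le A_N/(N-n)$, and $I_n\le I_l$ for this $l$. \hfill$\square$

\bigskip

Let $\lambda$ be the product of counting measure on $\{0,1\}$, Lebesgue measure on
$[0,1]$, and $N(0,I_d)$. The $\lambda$-densities of $P_w$ and $\tilde P_w$ are
$f_0(y,t,w'x)$ and $f_1(y,t,w'x)$, where
\begin{align*}
f_0=yg+(1-y)(1-g),\qquad f_1=yF+(1-y)(\varrho-F).
\end{align*}
Put $\Delta=f_1-f_0$ and $f_\theta=f_0+\theta\Delta$ for $\theta\in[0,1]$. These
functions are bounded. By Lemma~\ref{L:match}, the Hermite coefficients of
$\Delta(y,t,\cdot)$ of order below $k$ vanish. In particular,
\begin{align*}
Ef_\theta(y,t,Z)=f_\circ(y,t):=yg_0(t)+(1-y)\{1-g_0(t)\}\ge c .
\end{align*}
We use Mehler's formula: if $h$ has coefficients $h_j$ in the orthonormal Hermite
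basis, then $E[h(w'X)h(\tilde w'X)]=\sum_jh_j^2(w'\tilde w)^j$ for unit vectors
$w,\tilde w$ and $X\sim N(0,I_d)$.

Draw $w$ uniformly from $\mathcal S_s$, and then draw observations independently from
$f_\theta(y,t,w'x)$. Let $M_\theta$ be the law of the first $n$ observations. Fix
$N>n$. Let $R$ be the inner product of two independent draws from the posterior of $w$
given $N-1$ observations. Let $R_0$ be the inner product of two independent draws from
the prior.

\begin{lemma}\label{L:tv}
Under the conditions of Lemma~\ref{L:match},
\begin{align}\label{eq:tv}
\TV(M_0,M_1)^2\le\frac{CN^2}{N-n}\sup_{0<\theta<1}E_\theta|R|^k .
\end{align}
There is also a constant $\bar J\ge1$, depending only on $g$ and $m$, such that for
all $\theta$ and $r$,
\begin{align}\label{eq:tail}
P_\theta(|R|>r)^2\le E\Big[1(|R_0|>r)
\exp\big(N\min\{J|R_0|+\bar JR_0^2,\ \bar J|R_0|\}\big)\Big].
\end{align}
\end{lemma}

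\noindent{\bf Proof of Lemma \ref{L:tv}:}\\
We begin with a product moment bound of the type in \citet{Taqqu1977}. Let $h$ be
bounded with $Eh(Z)=0$. Let $Z_1,\dots,Z_{2k}$ be jointly normal, with standard
marginals and correlations $r_{ij}$. Then
\begin{align}\label{eq:prod}
\Big|E\prod_{i=1}^{2k}h(Z_i)\Big|\le C_k\|h\|_\infty^{2k}\max_{i<j}|r_{ij}|^k .
\end{align}
It suffices to consider $\max|r_{ij}|\le1/(4k)$, where the correlation matrix has
eigenvalues in $[1/2,3/2]$. Differentiating the normal density shows that the
expectation is a smooth function of $(r_{ij})$ there, with $k$-th derivatives bounded
by $C_k\|h\|_\infty^{2k}$. A partial derivative of order below $k$ involves at most
$2k-2$ indices. At the origin, it is thus computed on a subspace on which some $Z_i$
is independent of the others, so that the expectation is identically zero. Taylor's
theorem gives (\ref{eq:prod}).

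For $0<\theta<1$, the score $\eta=\Delta/f_\theta$, with $0/0=0$, is bounded and has
mean zero given $w$. The score of $M_\theta$ is
$E[\sum_{i\le n}\eta_i|O_1,\dots,O_n]$. By the Cauchy--Schwarz inequality,
$\TV(M_0,M_1)\le\int_0^1I_n(\theta)^{1/2}d\theta$. Let a bar denote averaging over the
posterior of $w$ given $N-1$ observations. Bayes' rule gives
\begin{align*}
A_N=E_\theta\int\bar\Delta^2/\bar f_\theta\,d\lambda .
\end{align*}
We have $|\bar\Delta|\le C$ and
$|\bar\Delta|\le\bar f_0+\bar f_1\le\bar f_\theta/\{\theta(1-\theta)\}$. Treating the
cases $\bar f_\theta\ge f_\circ/2$ and $\bar f_\theta<f_\circ/2$ separately, we obtain
\begin{align*}
\frac{\bar\Delta^2}{\bar f_\theta}\le C\bar\Delta^2
+\frac{C}{\theta(1-\theta)}(\bar f_\theta-f_\circ)^{2k}.
\end{align*}
Write each power as a product over independent posterior draws. Mehler's formula gives
$E_\theta\int\bar\Delta^2d\lambda\le CE_\theta|R|^k$. Inequality (\ref{eq:prod}), with
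the maximum bounded by the sum over pairs, gives
$E_\theta\int(\bar f_\theta-f_\circ)^{2k}d\lambda\le CE_\theta|R|^k$. Thus
$A_N\le CE_\theta|R|^k/\{\theta(1-\theta)\}$. Since $\{\theta(1-\theta)\}^{-1/2}$ is
integrable, Lemma~\ref{L:fisher} yields (\ref{eq:tv}).

For (\ref{eq:tail}), let $\Lambda_w$ be the likelihood ratio of $N-1$ observations
relative to the product law with density $f_\circ$, and let $E_\circ$ denote
expectation under that law. Averaging over the prior, put $\Lambda=E_w\Lambda_w$ and
$B=E_{w,\tilde w}[1(|w'\tilde w|>r)\Lambda_w\Lambda_{\tilde w}]$. Since
$B\le\Lambda^2$,
\begin{align*}
P_\theta(|R|>r)=E_\circ[B/\Lambda]\le E_\circ\sqrt B\le(E_\circ B)^{1/2}.
\end{align*}
Mehler's formula gives
$E_\circ[\Lambda_w\Lambda_{\tilde w}]=\{1+\sum_{j\ge1}J_j(w'\tilde w)^j\}^{N-1}$,
where $J_j\ge0$. The sum $\sum_jJ_j$ is bounded uniformly in $\theta$ by some
$\bar J\ge1$, because $f_\theta/f_\circ$ is bounded. As $k\ge2$, the first Hermite
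coefficient of $f_\theta(y,t,\cdot)$ is $(2y-1)g_1(t)$, so $J_1=J$. Using
$1+x\le e^x$ gives (\ref{eq:tail}). \hfill$\square$

\bigskip

\noindent{\bf Proof of Theorem \ref{T:lower}:}\\
The law $M_1$ is a mixture of null laws, so the minimum power is at most
$\alpha+\TV(M_0,M_1)$. We may assume $4\bar Jn\le N_m$, since otherwise the claim is
trivial. Put $N=2n$, $M=N_m/2\ge\bar JN$, and $x=d^{k/(k+1)}/s$. Then
$2M/s=\log(1+x)$.

Let $h$ be the number of support points shared by two prior draws. Given $h$, the
variable $sR_0$ is a sum of $h$ independent signs. By Theorem 4 of
\citet{Hoeffding1963}, the expectation of a convex function of the hypergeometric
variable $h$ is at most its expectation under the binomial law with parameters $s$ and
$s/d$. Using $\cosh y-1\le y(e^y-1)/2$, we get
\begin{align*}
Ee^{2M|R_0|}\le2E\{\cosh(2M/s)\}^h
\le2\exp\Big[\frac{s^2}d\{\cosh(2M/s)-1\}\Big]\le2\exp\big(Md^{-1/(k+1)}\big).
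\end{align*}
Since $1(|R_0|>r)e^{M|R_0|}\le e^{-Mr}e^{2M|R_0|}$, inequality (\ref{eq:tail}) implies
\begin{align*}
P_\theta\big(|R|>d^{-1/(k+1)}+r\big)\le\sqrt2\,e^{-Mr/2}\qquad\text{for all }r\ge0 .
\end{align*}
Hence $E_\theta|R|^k\le C(d^{-k/(k+1)}+M^{-k})\le C/N_m$, because
$4\le N_m\le sx=d^{k/(k+1)}$. Now apply (\ref{eq:tv}). \hfill$\square$

\bigskip

\noindent{\bf Proof of Theorem \ref{T:known}:}\\
Let $g(t,z)=t$ for $z>0$ and $g(t,z)=1/2-\kappa t$ for $z\le0$, where $0<\kappa<1/2$.
This link is nonmonotone and satisfies Assumption~\ref{A:link}. The matrix $H_{m-1}$
does not depend on $t$ and is positive definite at $\kappa=0$. Fix $\kappa>0$ so small
that it remains positive definite.

Choose $q\ge2$ with $(1-q^{-1})(1+\kappa)>1$. Put
$\xi=qY\{1(T>1-q^{-1})-1(T<q^{-1})\}X$ and $v=E\xi$. Under the null,
$v=E[h(X)X]$ for a function $h$ with values in $[0,1]$. If $X$ is standard normal,
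this gives
\begin{align*}
|v|=\sup_{|u|=1}E[h(X)u'X]\le E\max(Z,0)=(2\pi)^{-1/2}.
\end{align*}
Under $P_w$, $|v|=(1-q^{-1})(1+\kappa)(2\pi)^{-1/2}$. In both cases
$E\xi\xi'\preceq q^2I_d$, so the average of $\xi_i'\xi_j$ over $i\ne j$ has mean
$|v|^2$ and variance $O(1/n+d/n^2)$. Reject when this average exceeds a fixed number
strictly between the two squared values, and apply Chebyshev's inequality.
\hfill$\square$

\section{Appendix for Section \ref{test}}

Both tests are analyzed with one variance bound. It combines the decomposition of
\citet{Hoeffding1948} with the orthogonality of monomials under the complex normal law
\citep{Bargmann1961}.

Let $X\in\mathbb R^D$ satisfy (\ref{eq:mom}), let $|W|\le1/\underline p$, and let $Q$
have degree at most $m$. Let $u(v)$ be a vector whose $j$-th entry is a real
polynomial in $v_j$ of degree at most $L$. Let $\hat f(x)$ be the U-statistic of
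$Q(u(v)'x)^2$, computed from $n_1>kL$ copies of a vector $\xi$ with mean $v$ that are
independent of $(W,X)$. Suppose that
\begin{align*}
\Cov(\xi)\preceq(n_1-kL)\,\mathrm{diag}(\sigma_1^2,\dots,\sigma_D^2).
\end{align*}
Let $G_1,\dots,G_D$ be independent circular complex normal variables with
$E|G_j|^2=\sigma_j^2$, and define
\begin{align*}
u=u(v),\qquad\varepsilon=u(v+G)-u(v),\qquad
\omega=\max_j\|\varepsilon_j\|_{2k},\qquad V=\sum_jE|\varepsilon_j|^2 .
\end{align*}
A prime denotes transposition without conjugation.

\begin{lemma}\label{L:var}
If $\sqrt D\,\omega^2\le1$, then, with $C$ not depending on $L$, $D$, $n_1$ or the map
$u(\cdot)$,
\begin{align}
\Var\big(E[W\hat f(X)\,|\,\hat f]\big)&\le C(1+|u|)^{2k}\sqrt D\,\omega^2,
\label{eq:v1}\\
E\hat f(X)^2&\le C\big(1+|u|^2+V+D\omega^3\big)^k.\label{eq:v2}
\end{align}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{L:var}:}\\
Let $P$ be a real polynomial of degree at most $kL$, with U-statistic $\hat P$.
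Substituting $\xi_i=v+(\xi_i-v)$ gives
$\hat P=\sum_l\langle\nabla^lP(v),U_l\rangle/l!$, where $U_l$ is the average of
$(\xi_{i_1}-v)\otimes\dots\otimes(\xi_{i_l}-v)$ over distinct indices. Terms with
different index sets are uncorrelated. With $\mu$ ranging over multi-indices,
\begin{align}
\Var\hat P&=\sum_{l=1}^{kL}
\frac{\langle\nabla^lP(v),\Cov(\xi)^{\otimes l}\nabla^lP(v)\rangle}
{l!\,n_1(n_1-1)\cdots(n_1-l+1)}\notag\\
&\le\sum_{\mu\ne0}\frac{\{\partial^\mu P(v)\}^2\sigma^{2\mu}}{\mu!}
=E|P(v+G)-P(v)|^2 .\label{eq:barg}
\end{align}
The last equality holds because the monomials $G^\mu$ are orthogonal, with
$E|G^\mu|^2=\mu!\,\sigma^{2\mu}$. Adding $P(v)^2$ gives $E\hat P^2\le E|P(v+G)|^2$.

Next, for $1\le j\le k$, expand $E[(\varepsilon'x)^j(\bar\varepsilon'\tilde x)^j]$ in
cumulants, where $\bar\varepsilon$ is the complex conjugate. The result is a sum over
partitions of the $2j$ factors, and each summand is a product over blocks. The
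coordinates of $\varepsilon$ are independent. A block with $l$ unconjugated and $l'$
conjugated factors therefore contributes
\begin{align*}
B_{ll'}(x,\tilde x)=\sum_{i=1}^D\kappa_{i,ll'}\,x_i^l\tilde x_i^{l'},\qquad
|\kappa_{i,ll'}|\le C\omega^{l+l'}.
\end{align*}
Every positive power of $\varepsilon_i$ is a polynomial in $G_i$ without constant
term, and so has mean zero. Hence only blocks with $l,l'\ge1$ contribute, and each
summand has between $1$ and $j$ blocks. Note also that $\omega\le1$.

Let $(\tilde W,\tilde X)$ be an independent copy of $(W,X)$, and fix $r\ge2$. If
$l'=1$, apply (\ref{eq:mom}) to $\tilde X$ given $X$, and then Minkowski's inequality:
\begin{align*}
\|B_{l1}(X,\tilde X)\|_r\le C\Big\|\sum_i|\kappa_{i,l1}|^2X_i^{2l}\Big\|_{r/2}^{1/2}
\le C\sqrt D\,\omega^2 .
\end{align*}
The case $l=1$ is symmetric. If $l,l'\ge2$, Minkowski's inequality gives the bound
$CD\omega^4\le C\sqrt D\,\omega^2$. By H\"older's inequality,
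\begin{align}\label{eq:kernel}
\big\|E_\varepsilon[(\varepsilon'X)^j(\bar\varepsilon'\tilde X)^j]\big\|_2
\le C\sqrt D\,\omega^2 .
\end{align}

The variable $E[W\hat f(X)|\hat f]$ is the U-statistic of the polynomial
$P(\cdot)=E[WQ(u(\cdot)'X)^2]$. Let $Q_j$ be the $j$-th derivative of $Q^2$ divided by
$j!$. Then $P(v+G)-P(v)=\sum_{j=1}^kE_{W,X}[WQ_j(u'X)(\varepsilon'X)^j]$. The expected
squared modulus of the $j$-th term equals
\begin{align*}
E\Big[WQ_j(u'X)\,\tilde WQ_j(u'\tilde X)\,
E_\varepsilon[(\varepsilon'X)^j(\bar\varepsilon'\tilde X)^j]\Big].
\end{align*}
Since $\|WQ_j(u'X)\|_2\le C(1+|u|)^k$, the Cauchy--Schwarz inequality,
(\ref{eq:kernel}) and (\ref{eq:barg}) give (\ref{eq:v1}).

For (\ref{eq:v2}), we have
$E\hat f(X)^2\le E|Q((u+\varepsilon)'X)|^4\le C(1+|u|^{2k}+E|\varepsilon'X|^{2k})$.
Use the cumulant expansion with $j=k$ and $x=\tilde x=X$. By Minkowski's inequality, a
block of size two has $L_r$-norm at most $CV$, and a larger block has $L_r$-norm at
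most $CD\omega^3$. There are at most $k$ blocks, so H\"older's inequality gives
(\ref{eq:v2}). \hfill$\square$

\bigskip

\noindent{\bf Proof of Lemma \ref{L:mse}:}\\
Condition on the first fold. Since $E\xi\xi'\preceq K\underline p^{-2}I_d$, we have
$|v|\le C$ and $\|f_S(X)\|_2\le C$. The conditional mean of $\hat\nu$ is $E[Wf_S(X)]$.
It differs from $\nu(\ell,f_S)$ by at most
$\underline p^{-2}\delta_n\|f_S(X)\|_2\le C\delta_n$.

Apply Lemma~\ref{L:var} to the coordinates in $S$, with $u(v)=v$ and
$\sigma_j^2=C/n$. Then $\omega^2\le C/n$ and $V+D\omega^3\le CD/n$. Since
$D\le n^{3/2}$, we have $\sqrt D\,\omega^2\le Cn^{-1/4}$, which is at most one for
large $n$. The conditional variance of $\hat\nu$ is therefore at most
$Cn^{-1/4}+C(1+D/n)^k/n$. Finally, $(D/n)^k/n\le\epsilon^{k+1}\le\epsilon$.
\hfill$\square$

\bigskip

\noindent{\bf Proof of Theorem \ref{T:upper}:}\\
(a) Under the null, $\nu(\ell,f_S)\le0$ for every $S$. Hence
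$P(\hat\nu_e>1)\le\alpha2^{-e}$ for $n\ge n_e$. Sum over $e$.

(b) Take any sequence of laws in $\mathcal P_1(g,s)$. Since $N_m\ge\log2$, we have
$n\to\infty$. The function $g_1$ is continuous and not identically zero, so some
interval $I$ with rational endpoints has $\beta=\int_Ig_1\ne0$. Take $\ell$ and $Q_0$
from Lemma~\ref{L:order}(b). Choose $Q$ with rational coefficients so close to
$Q_0(\cdot/\beta)$ that
\begin{align*}
\nu_*=\int_0^1\psi_\ell(t)E[g(t,Z)Q(\beta Z)^2]\,dt>2 .
\end{align*}
Fix an index $e$ at which $(m,Q,\ell,I)$ appears, and write $\epsilon=\epsilon_e$. By
Assumption~\ref{A:model}(ii), $v=\beta w+r$ with $|r|\le C\delta_n$.

We claim that $|w_{S^c}|\to0$ in probability. This is trivial when $D=d$, so consider
a subsequence on which $D<d$. With $x=d^{k/(k+1)}/s$, we then have $\epsilon n<sx$.
The condition $n/\{s\log(1+x)\}\to\infty$ thus forces $x\to\infty$, and hence
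$n/(s\log x)\to\infty$ and $n/s\to\infty$.

Let $\bar\xi$ be the first-fold average, and fix $\eta>0$. The coordinates of $\xi$
are sub-Gaussian, because $|\xi_j|\le|X_j|/\underline p$. The expected number of
indices with $|\bar\xi_j|>\eta/\sqrt s$ is therefore at most
\begin{align*}
s+4s|r|^2/\eta^2+2d\exp(-c\eta^2n/s).
\end{align*}
The three terms count the support of $w$, the indices with
$|r_j|>\eta/(2\sqrt s)$, and the indices whose sampling error exceeds
$\eta/(2\sqrt s)$. Since $d\le s^{(k+1)/k}x^2$, the sum is $O(s^{(k+1)/k})=o(D)$. With
probability tending to one, $S$ thus contains all indices with
$|\bar\xi_j|>\eta/\sqrt s$. On that event, restricting to the support of $w$ gives
\begin{align*}
|\beta|\,|w_{S^c}|\le\eta+|r|+\Big\{\sum_{j:w_j\ne0}(\bar\xi_j-v_j)^2\Big\}^{1/2}
=\eta+o(1)+O_p(\sqrt{s/n}).
\end{align*}
Since $\eta$ is arbitrary, the claim follows.

Consequently $|v_S-\beta w|\to0$ in probability, and (\ref{eq:mom}) gives
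$\nu(\ell,f_S)\to\nu_*$ in probability. The lower limit of the power is therefore at
least $1-\alpha2^{-e}$. The index $e$ can be taken arbitrarily large.
\hfill$\square$

\bigskip

\noindent{\bf Proof of Theorem \ref{T:sharp}:}\\
As $a$ increases to $k/(k+1)$, the number $b^*$ decreases to zero. We choose
$a_0\ge3/5$ such that, for all $a\in(a_0,k/(k+1))$ and $0<b\le2b^*$,
\begin{align}\label{eq:a0}
b^*<\frac1{10},\qquad\frac{b^*\bar J}J<\frac1{k+1},\qquad
\zeta:=b\log(C_1/b)<\frac1{10(k+1)} .
\end{align}
Here $C_1\ge1$ is the constant in (\ref{eq:omega}) below, which depends only on $g$
and $K$.

(a) Apply Lemma~\ref{L:tv} with $N=n+\lfloor n/\log d\rfloor$. Then
$N^2/(N-n)=d^{a+o(1)}$ and $NJ/s=(b+o(1))\log d$. Choose $\eta>0$ with
$b(1+\eta\bar J/J)+2\eta\le b^*$ and $a/k+\eta<a$, and put $r=d^{-a/k-\eta}$.

Two prior draws share $j$ support points with probability at most
$\binom sj(s/d)^j\le\{es^2/(jd)\}^j$, and in that case $|R_0|\le j/s$. By
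(\ref{eq:tail}),
\begin{align*}
P_\theta(|R|>r)^2\le\sum_{rs<j\le s}B_j^{\,j},\qquad
B_j=\frac{es^2}{jd}\exp\Big(\frac Ns\min\{J+\bar Jj/s,\ \bar J\}\Big).
\end{align*}
For $rs<j\le\eta s$,
\begin{align*}
B_j\le r^{-1}d^{a-1+b(1+\eta\bar J/J)+o(1)}\le d^{-\eta+o(1)}.
\end{align*}
For $j>\eta s$, we have $B_j\le d^{a-1+b\bar J/J+o(1)}$. This tends to zero by
(\ref{eq:a0}), since $1-a>1/(k+1)$. Thus all $B_j$ are eventually at most $1/2$, and
$P_\theta(|R|>r)^2\le2^{1-rs}$. Since $rs$ grows like a positive power of $d$, we get
$\sup_\theta E_\theta|R|^k\le2r^k=2d^{-a-k\eta}$ for large $d$. By (\ref{eq:tv}),
$\TV(M_0,M_1)\to0$.

(b) Let $b^*<b\le2b^*$ and $n_1=n-n_2$. We apply Lemma~\ref{L:var} with $D=d$.
Consider first any law in $\mathcal P$ with $\max_j|v_j|\le2\tau$. Since
$E\xi\xi'\preceq CI_d$, we have $|v|\le C$ and may take $\sigma_j^2\le C/n$. The
identity $E|G_j|^{2l}=l!\,\sigma_j^{2l}$ and the bound $L\le\log d$ give, for large
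$d$,
\begin{align}\label{eq:omega}
s\|v_j+G_j\|_{2kL}^2\le s\big(2\tau+\sigma_j\sqrt{kL}\big)^2
\le Cs\log d/n\le C_1/b .
\end{align}
The same bound holds for $sv_j^2$. Therefore
\begin{align}\label{eq:omega2}
s\omega^2\le4(C_1/b)^L=d^{\zeta+o(1)},\qquad
|u|^2=\sum_jv_j^2(sv_j^2)^{L-1}\le d^{\zeta+o(1)} .
\end{align}
By (\ref{eq:a0}) and $a>3/5$, we have $\sqrt d\,\omega^2\to0$, and (\ref{eq:v1}) gives
\begin{align}\label{eq:first}
\Var\big(E[W\hat f(X)|\hat f]\big)\le d^{1/2-a+(k+1)\zeta+o(1)}\to0,
\end{align}
uniformly over these laws.

\emph{Size.} Take a law in $\mathcal P_0$. If $|v_j|>2\tau$ for some $j$, Chebyshev's
inequality for that coordinate shows that the second condition in (\ref{eq:rule2})
holds with probability at most $C/\log d$. Otherwise (\ref{eq:first}) applies. The
mean of $E[W\hat f(X)|\hat f]$ is $E[WQ_0(u'X)^2]\le0$, so this variable is at most
$1/2$ with probability tending to one.

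Now condition on $\hat f$, which is a polynomial in $x$ of degree at most $k$. If
$E[\hat f(X)^2|\hat f]>2n_2/\log d$, then Assumption~\ref{A:model}(i) and Chebyshev's
inequality show that the third condition in (\ref{eq:rule2}) holds with probability at
most $4K^k/n_2$. If not, $\hat\nu$ exceeds its conditional mean by $1/2$ with
probability at most $8/\log d$. The size thus tends to zero.

\emph{Power.} Take $P_w$ with $w\in\mathcal S_s$. Then $u=v=w$ and $E\hat\nu=3$.
Moreover, $\max_j|v_j|=s^{-1/2}\le\{\log d/(Jn)\}^{1/2}\le\tau/2$ when
$C_0\ge2J^{-1/2}$. For $C_0$ large, a sub-Gaussian union bound shows that
$\max_j|\bar\xi_j|\le\tau$ with probability tending to one.

The scalar that multiplies $X$ in $\xi$ is bounded and has second moment $1/J$. The
component of $X$ orthogonal to $w$ is independent of $(Y,T,w'X)$. Hence
$E\xi\xi'\preceq J^{-1}I_d+Cww'$, and $ww'$ is dominated by the coordinate projection
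on the support of $w$. We may therefore take $\sigma_j^2\le C/n$ on the support and
$\sigma_j^2=1/\{J(n_1-kL)\}$ off it. Off the support, $s\sigma_j^2=(1+o(1))/L$, so
Stirling's formula gives
\begin{align*}
E|\varepsilon_j|^2=s^{-1}L!\,(s\sigma_j^2)^L=s^{-1}e^{-L+o(L)}=d^{-a-b+o(1)} .
\end{align*}
Together with (\ref{eq:omega2}), this yields
\begin{align*}
V\le d^{1-a-b+o(1)}+d^{\zeta+o(1)},\qquad d\omega^3\le d^{1-3a/2+3\zeta/2+o(1)} .
\end{align*}
All three exponents are smaller than $a/k$. For the first, this is the condition
$b>b^*$. For the second, it follows from (\ref{eq:a0}). The third equals
$a/k+b^*+3\zeta/2-a/2$, so (\ref{eq:a0}) applies again.

By (\ref{eq:v2}), $E\hat f(X)^2\le d^{a-\eta}$ for some $\eta>0$ and all large $d$,
while $n_2=d^{a+o(1)}$. By Markov's inequality, the third condition in
(\ref{eq:rule2}) holds with probability tending to one. With (\ref{eq:first}), we also
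get $\Var\hat\nu\to0$, so $\hat\nu\to3$ in probability. All these bounds are uniform
in $w\in\mathcal S_s$. \hfill$\square$

\section{Proof of Lemma \ref{L:probit}}

Here $c$ is the parameter in (\ref{eq:probit}), and $\phi$ is the standard normal
density. Put $B=\beta(1+t)$. The derivative $\dot g(t,z)=\beta(c+z)\phi(B(c+z))$ is
bounded and continuous, and $0<g<1$. Since $g$ is strictly increasing in $z$, we have
$g_1>0$ and $J>0$.

The product $\phi(B(c+z))\phi(z)$ is proportional to a density under which $c+z$ is
normal with mean $c/(1+B^2)$ and variance $1/(1+B^2)$. After an affine change of
variable, the quadratic form of $H_j(t)$ is thus a positive multiple of
\begin{align*}
Q\mapsto E[(\chi_t+Z)Q(Z)^2],\qquad\chi_t=c/\sqrt{1+B^2}.
\end{align*}
In the orthonormal Hermite basis, the matrix of this form is $\chi_tI_{j+1}$ plus the
Jacobi matrix, whose eigenvalues are the zeros of the Hermite polynomial of degree
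$j+1$. (\citealp{deKlerkLaurent2020}, use this classical fact in the same way.) The
zeros are symmetric, so the smallest eigenvalue is $\chi_t-z_{j+1}$. Since
$\min_t\chi_t=\chi$, the result follows. \hfill$\square$

\end{document}
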